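\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Hc}{\mathcal H}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\sg}{\mathsf g}
\newcommand{\sh}{\mathsf h}
\newcommand{\sx}{\mathsf x}
\DeclareMathOperator{\re}{Re}

\title{A Sharp Step-Size Condition for the Acceleration of IGAHD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adly recently enlarged the range of the damping parameter $\beta$ for which the
inertial gradient algorithm with Hessian-driven damping (IGAHD) has the rate
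$O(k^{-2})$ on convex functions with an $L$-Lipschitz gradient. His theorem
requires a step size $s\leq1/L$. We show that the rate, and the weighted
summability of the gradients, extend to every $s<2/L$ when
$$\sqrt2\leq\beta L\sqrt s\leq2,$$
and that none of these three constants can be improved. More generally, for
$0<\beta L\sqrt s\leq2$ we determine the exact curve that separates acceleration
from exponential divergence. For long steps this curve is not the spectral one,
and divergence is produced by a non-quadratic function. Our sufficient condition
contains that of Adly. It also gives weak convergence of the iterates for every
$\alpha\geq3$.
\end{abstract}

\tableofcontents

%=====================================================
\section{Introduction}
%=====================================================
Hessian-driven damping adds the time derivative of $\nabla f(x(t))$ to an inertial
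dynamic in order to attenuate its oscillations. In discrete time this derivative
becomes a difference of gradients, so the method remains of first order.
Attouch, Chbani, Fadili and Riahi \cite{AFCR} inserted such a difference, with
coefficient $\beta\sqrt s$, in Nesterov's method with step size $s$ and momentum
$1-\alpha/k$. The resulting algorithm is called IGAHD.

Let $f$ be convex with an $L$-Lipschitz gradient, and let $\alpha\geq3$. The rate
$f(x_k)-\min f=O(k^{-2})$ is proved in \cite[Theorem~6]{AFCR} for $s\leq1/L$ and
$\beta<2\sqrt s$. Weak convergence of the iterates for $\alpha>3$ is proved in
\cite{ACFR}. The result closest to ours is due to Adly
\cite[Theorem~2.1]{Adly}, who obtains the rate and the weighted summability of
the gradients under the weaker condition
\begin{equation}\label{eq:adly}
sL\leq1,\qquad 0<\beta L\sqrt s<1+\sqrt{1+sL(1-sL)}.
\end{equation}
He also compares this condition with a spectral analysis of quadratic functions.

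All these results bound the damping from above and keep $s\leq1/L$. This note is
about the step size. Without Hessian damping, the method is unstable on a
quadratic function as soon as $s>4/(3L)$. We show that Hessian damping restores
the whole range $s<2/L$ of gradient descent without losing acceleration. Beyond
$4/(3L)$, the damping must be bounded from \emph{below}, and we compute the exact
bound. It starts as the spectral bound, then separates from it, and reaches
$\beta L\sqrt s=\sqrt2$ at $s=2/L$. No damping allows $s>2/L$.

Several ingredients come from earlier work. The weights, the auxiliary vector and
its cancellation identity are those of \cite{AFCR}. As in \cite{Adly}, we keep
the exact interpolation constant and reduce the dissipation to a $2\times2$
matrix. The corrected value $f-\norm{\nabla f}^2/(2L)$ appears in the analysis of
the optimized gradient method \cite{KF,PPR} and in \cite{WP}. The schemes of those
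papers enlarge the weight of the gradient in the momentum step, but they are
different recurrences, whose gradient step is at most $1/L$. Combining convexity
inequalities at several lags and testing them on the unit circle is the method of
Zames and Falb \cite{ZF}. See \cite{LRP} for its use in optimization and
\cite{FRMP} for a related treatment of sublinear rates. Counterexamples obtained
by convex interpolation are developed in \cite{THG,GDT}, and a chain of convex
pieces is used against the heavy-ball method in \cite{MZ}. Matching multipliers and
trajectories for Nesterov's method in the strongly convex case are given in
\cite{PS}. Our argument for weak convergence is that of \cite{JR,BFN}.

Section~\ref{sec:setting} states the result. Section~\ref{sec:local} gives two
one-step estimates, and Section~\ref{sec:sum} sums them along the trajectory.
Section~\ref{sec:pos} proves the sufficient condition, and Section~\ref{sec:div}
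proves its sharpness. Sections~\ref{sec:comp} and~\ref{sec:scope} compare the
parameter regions and describe what is left undecided.

%=====================================================
\section{Setting and sharp step-size condition}\label{sec:setting}
%=====================================================
Throughout, $\Hc$ is a real Hilbert space and $f:\Hc\to\R$ is a convex function
with an $L$-Lipschitz gradient. Its set of minimizers $X^\star$ is nonempty, and its
minimum is $f^\star$. Given $\alpha\geq3$, $s>0$, $\beta>0$ and $x_0,x_1\in\Hc$,
IGAHD computes, for $k\geq1$,
\begin{equation}\label{eq:igahd}
\left\{\begin{aligned}
y_k&=x_k+\Bigl(1-\frac\alpha k\Bigr)(x_k-x_{k-1})
-\beta\sqrt s\bigl(\nabla f(x_k)-\nabla f(x_{k-1})\bigr)
-\frac{\beta\sqrt s}{k}\nabla f(x_{k-1}),\\
x_{k+1}&=y_k-s\nabla f(y_k).
\end{aligned}\right.
\end{equation}
Set
$$
q:=sL,\qquad \delta:=\beta L\sqrt s,\qquad a:=q-1,\qquad b:=\delta-1,\qquad
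c:=1-\frac q2 .
$$
For $q>1$ let $\delta_Q(q):=\frac{3q-4}{2(q-1)}=1-\frac ca$. For
$\frac32\leq q\leq2$ and $0\leq\sigma<\frac12$, let
$$
\ell_1(\sigma):=\frac{q\sigma}{1-2\sigma}+2c-2\sqrt c,\qquad
\ell_2(\sigma):=q(1-\sigma)-2\sqrt{c(1-2\sigma)(1-2a\sigma)} .
$$
The damping threshold is
\begin{equation}\label{eq:threshold}
\delta_*(q):=\begin{cases}
0,&0<q\leq4/3,\\
\delta_Q(q),&4/3\leq q\leq3/2,\\
\displaystyle\min_{0\leq\sigma\leq1/3}\max\{\ell_1(\sigma),\ell_2(\sigma)\},
&3/2\leq q\leq2.
\end{cases}
\end{equation}

Our main result says that this curve separates acceleration from divergence.

\begin{theorem}\label{thm:main}
Let $\alpha\geq3$, $s>0$ and $\beta>0$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Suppose that
\begin{equation}\label{eq:cond}
\bigl(q<2\ \text{ and }\ \delta_*(q)<\delta\leq2\bigr)
\qquad\text{or}\qquad
\bigl(q\leq1\ \text{ and }\ \delta<q+\sqrt{4-2q}\bigr).
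\end{equation}
Then every sequence generated by \eqref{eq:igahd} satisfies
$$
f(x_k)-f^\star=O(k^{-2}),\qquad
\sum_{k\geq1}k^2\bigl(\norm{\nabla f(x_k)}^2+\norm{\nabla f(y_k)}^2\bigr)<+\infty .
$$
In particular, both gradients are $o(k^{-1})$, and their smallest squared norms
up to index $k$ are $o(k^{-3})$. Moreover, $\norm{x_k-x_{k-1}}=O(k^{-1})$ and
$(x_k)$ converges weakly to a point of $X^\star$.
\item Suppose that $q>2$, or that $q\leq2$ and $\delta<\delta_*(q)$. Then there
are a function $f$ as above on a separable Hilbert space and initial points
such that
\begin{equation}\label{eq:div}
\limsup_{k\to\infty}\bigl(f(x_k)-f^\star\bigr)^{1/k}>1 .
\end{equation}
\end{enumerate}
\end{theorem}

The values of the damping that allow every step below $2/L$ have a simple
description.

\begin{corollary}\label{cor:all}
Fix $\alpha\geq3$ and $\delta>0$. The conclusions of
Theorem~\ref{thm:main}\textup{(i)} hold for all $q\in(0,2)$, all $f$ and all
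initial points if and only if $\sqrt2\leq\delta\leq2$. They also hold whenever
$s<2/L$ and $\sqrt{s/2}\leq\beta\leq\sqrt s$.
\end{corollary}

Replacing $f$ by $f/L$, we assume in all proofs that $L=1$, so that $s=q$ and
$\beta\sqrt s=\delta$.

%=====================================================
\section{The local estimates: reduced points and values}\label{sec:local}
%=====================================================
In this section and the next, we translate so that $0\in X^\star$ and $f^\star=0$.
To $u\in\Hc$ we attach the reduced point $\hat u:=u-\nabla f(u)$ and the reduced
value $\Phi(u):=f(u)-\frac12\norm{\nabla f(u)}^2$. The standard inequality
$$
f(u')\geq f(u)+\inner{\nabla f(u)}{u'-u}+\tfrac12\norm{\nabla f(u')-\nabla f(u)}^2
$$
(see \cite[Section~3]{Adly} for Hilbert spaces) then reads
\begin{equation}\label{eq:interp}
\Phi(u')\geq\Phi(u)+\inner{\nabla f(u)}{\hat u'-\hat u}.
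\end{equation}
Taking $u=0$ shows that $\Phi\geq0$. We shall also use a classical property of the
Moreau envelope $f=\min_z\{\phi(z)+\frac12\norm{\cdot-z}^2\}$ of a proper lower
semicontinuous convex function $\phi$. It is convex, its gradient is
$1$-Lipschitz, it has the same minimizers as $\phi$, and
\begin{equation}\label{eq:moreau}
g\in\partial\phi(z)\quad\Longrightarrow\quad
\nabla f(z+g)=g,\qquad \Phi(z+g)=\phi(z).
\end{equation}

For $k\geq2$ write $g_k:=\nabla f(x_k)$, $h_k:=\nabla f(y_{k-1})$,
$F_k:=\Phi(x_k)$ and $G_k:=\Phi(y_{k-1})$. We also use $g_0,g_1$. The reduced
points of $x_k$ and $y_{k-1}$ are
\begin{equation}\label{eq:xieta}
\xi_k=x_k-g_k,\qquad \eta_k=x_k+ah_k .
\end{equation}
Let $w$ be the delay operator, $(wx)_k=x_{k-1}$. Then \eqref{eq:igahd} becomes
\begin{equation}\label{eq:rec}
(1-w)^2x=-qh-\delta w(1-w)g+\rho,\qquad
\rho_{k+1}:=-\tfrac1k\bigl(\alpha(x_k-x_{k-1})+\delta g_{k-1}\bigr).
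\end{equation}
With $N(w):=q-a(1-w)^2=1+2aw-aw^2$, this gives
\begin{equation}\label{eq:rec2}
(1-w)^2\xi=-qh-(1-w)(1+bw)g+\rho,\qquad
(1-w)^2\eta=-Nh-\delta w(1-w)g+\rho .
\end{equation}
Following \cite{AFCR}, put $\tau_k:=(k-1)/(\alpha-1)$ and
$v_k:=x_{k-1}+\tau_k(x_k-x_{k-1}+\delta g_{k-1})$. Substitution of
\eqref{eq:igahd}, and the assumption $\alpha\geq3$, give
\begin{equation}\label{eq:cancel}
v_{k+1}-v_k=-q\tau_{k+1}h_{k+1},\qquad \tau_{k+1}(\tau_{k+1}-1)\leq\tau_k^2 .
\end{equation}
Our energy is $W_k:=\tau_k^2G_k+\frac1{2q}\norm{v_k}^2\geq0$.

Its increment can be bounded in two ways, with no restriction on the step size.

\begin{proposition}\label{prop:local}
If $\tau:=\tau_{k+1}\geq1$ and $h:=h_{k+1}$, then
\begin{align}
W_{k+1}-W_k+\tau_k^2(G_k-F_k)
&\leq-\tau^2\bigl(c\norm h^2+b\inner{g_k}h\bigr)-\tau\inner{g_k}h,\label{eq:one}\\
W_{k+1}-W_k
&\leq-\tau^2\bigl(c\norm h^2+\inner{\delta g_k+ah_k}h\bigr)+\tau a\inner{h_k}h .
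\label{eq:two}
\end{align}
\end{proposition}

\begin{proof}
We have $v_{k+1}=\tau\eta_{k+1}-\tau ah-(\tau-1)x_k+\tau\delta g_k$ and
$a-q/2=-c$. By \eqref{eq:cancel},
\begin{align*}
\tfrac1{2q}\bigl(\norm{v_{k+1}}^2-\norm{v_k}^2\bigr)
&=-\tau\inner h{v_{k+1}}-\tfrac q2\tau^2\norm h^2\\
&=-\tau\inner h{\tau\eta_{k+1}-(\tau-1)x_k}
-\tau^2\bigl(c\norm h^2+\delta\inner{g_k}h\bigr).
\end{align*}
Inequality \eqref{eq:interp} with $u=y_k$ and $u'\in\{0,x_k\}$ yields
$$
\inner h{\tau\eta_{k+1}-(\tau-1)\xi_k}\geq\tau G_{k+1}-(\tau-1)F_k .
$$
Inserting $x_k=\xi_k+g_k$ and using $\tau(\tau-1)F_k\leq\tau_k^2F_k$ proves
\eqref{eq:one}. For \eqref{eq:two}, take $u'\in\{0,y_{k-1}\}$ and insert
$x_k=\eta_k-ah_k$.
\end{proof}

%=====================================================
\section{Summing the Lyapunov increments}\label{sec:sum}
%=====================================================
We bound $G_k-F_k$ from below on average, by comparing $x_k$ with several
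neighbouring points. Let $\nu\geq0$, and let
$\gamma=\sum_{j\geq-1}\gamma_jw^j$ and $\lambda=\sum_{j\geq-1}\lambda_jw^j$ be
Laurent polynomials with nonnegative coefficients such that $\gamma(1)=1$ and
$\gamma'(1)+\lambda'(1)=0$. There is then a Laurent polynomial $K$ with
$$
\gamma+\lambda-1-\lambda(1)=(1-w)^2K .
$$
Define
$$
U:=\gamma-(1-w)(1+bw)K,\qquad V:=a\gamma-qK+(b+\nu\delta)w^{-1},\qquad
Z:=c+\nu(c+aw).
$$
We call $(\gamma,\lambda,\nu)$ a \emph{certificate} for $(q,\delta)$ if
\begin{equation}\label{eq:cert}
\re Z>0\quad\text{and}\quad |V|^2<4\re U\,\re Z
\qquad\text{for all }w\in\mathbb C\text{ with }|w|=1 .
\end{equation}

This condition does not involve $\alpha$ or $k$, but it controls the
non-autonomous recurrence.

\begin{proposition}\label{prop:transfer}
If $(\theta q,\theta\delta)$ has a certificate for some $\theta\geq1$, then the
conclusions of Theorem~\ref{thm:main}\textup{(i)} hold for $(q,\delta)$.
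\end{proposition}

\begin{proof}
An $L$-Lipschitz gradient is $\theta L$-Lipschitz, so we may take $\theta=1$. Let
the integer $R$ exceed by at least $3$ the absolute values of all exponents in
$\gamma,\lambda,K,U,V$. Let $k_0\geq2R+\alpha$ be an integer, to be fixed in
Step~3, and let $n>k_0+2R$. Below, $C$ denotes constants that depend only on
$\alpha,q,\delta$ and the certificate. Constants $C_0$ may also depend on $k_0$ and
on the iterates up to index $k_0+2R$. Neither depends on $n$.

\emph{Step 1: a continuation with bounded gradients.}
Let $\phi(z):=\max\{0,F_n+\inner{g_n}{z-\xi_n}\}$. By \eqref{eq:interp},
$\phi(\hat u)\leq\Phi(u)$ for all $u$. In particular $\phi(0)=0$. Also
$\phi(\xi_n)=F_n$ and $g_n\in\partial\phi(\xi_n)$. By \eqref{eq:moreau}, the Moreau
envelope $\tilde f$ of $\phi$ has the same value and gradient as $f$ at $0$ and at
$x_n$. Keep all data up to $x_n$, and use $\tilde f$ in place of $f$ at the
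subsequent points $y_n,x_{n+1},\dots$ The new gradients have norm at most
$\norm{g_n}$.

Inequality \eqref{eq:interp} holds between two old points and between two new
points, where $0$ and $x_n$ count as both. It also holds when $u$ is new and $u'$ is
old, since $\phi(\hat u')\leq\Phi(u')$. Apart from pairs containing $0$, we only
use \eqref{eq:interp} with $u\in\{x_k,y_k\}$ and $u'$ computed no later than
$x_{k+1}$. All such pairs are covered. Steps~2 and~3 concern this modified
sequence.

\emph{Step 2: summation.}
Put $\epsilon_k^2:=\norm{g_k}^2+\norm{h_k}^2$ and, for $m\geq k_0$,
\begin{gather*}
\Sigma_m:=\sum_{k=k_0}^mk^2\epsilon_k^2,\qquad B_m:=\Sigma_{m+R}-\Sigma_{m-R},\qquad
\Theta_m^2:=B_m+\frac{\Sigma_{m+R}}{k_0},\\
D_m:=\max_{k_0\leq k\leq m+R}\bigl(\norm{x_k}+k\norm{x_k-x_{k-1}}\bigr),
\end{gather*}
where empty sums are zero. Call a quantity \emph{negligible} if its absolute value
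is at most $C_0+C(\Theta_m^2+D_m\Theta_m)$. The sums
$\sum k\epsilon_k^2$ and $D_m\sum\epsilon_k$ over $k_0\leq k\leq m+R$ are
negligible, the second by the Cauchy--Schwarz inequality. From \eqref{eq:interp},
\begin{equation}\label{eq:small}
\begin{gathered}
|G_k-F_k|\leq C\epsilon_k^2,\qquad 0\leq F_k\leq\epsilon_k\norm{x_k},\\
|F_k-F_{k-1}|\leq(\epsilon_k+\epsilon_{k-1})
\bigl(\norm{x_k-x_{k-1}}+\epsilon_k+\epsilon_{k-1}\bigr).
\end{gathered}
\end{equation}

Apply \eqref{eq:interp} with $u=x_k$, giving weight $\gamma_j$ to $u'=y_{k-j-1}$
and weight $\lambda_j$ to $u'=x_{k-j}$. Since $\eta=\xi+g+ah$,
\eqref{eq:rec2} gives
\begin{equation}\label{eq:mult}
\bigl(\gamma(G-F)\bigr)_k+\bigl((1-w)^2KF\bigr)_k
\geq\bigl\langle g_k,\bigl(Ug+(a\gamma-qK)h+K\rho\bigr)_k\bigr\rangle .
\end{equation}
Multiply by $\tau_k^2$ and sum over $k_0\leq k\leq m$. We make three observations.
\begin{itemize}[leftmargin=*]
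\item The first sum differs from $\sum\tau_k^2(G_k-F_k)$ by a negligible quantity.
This follows from $\gamma(1)=1$, \eqref{eq:small}, and
$|\tau_{k+j}^2-\tau_k^2|\leq Ck$ for $|j|\leq R$.
\item After two summations by parts, the second sum consists of initial terms and
$$
\tau_m^2\bigl((KF)_m-(KF)_{m-1}\bigr)-(\tau_m^2-\tau_{m-1}^2)(KF)_{m-1}
+\frac2{(\alpha-1)^2}\sum_{k=k_0}^{m-2}(KF)_k .
$$
It is negligible by \eqref{eq:small}.
\item The sum containing $K\rho$ is negligible, because
$k^2\norm{\rho_{k+1}}\leq\alpha D_m+\delta k\epsilon_{k-1}$ for
$k_0\leq k\leq m+R$.
\end{itemize}
Now sum \eqref{eq:one} plus $\nu$ times \eqref{eq:two} over the same range, and
insert this lower bound for $\sum\tau_k^2(G_k-F_k)$. Let
$(\tilde g_k,\tilde h_k):=\tau_k(g_k,h_k)$ for $k_0\leq k\leq m$, and let both be
zero elsewhere. Shifting a weight by at most $R$ indices, or changing the terms
within distance $R$ of the endpoints, has a negligible effect. Hence
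$$
(1+\nu)W_{m+1}+\sum_{k\in\mathbb Z}
\Bigl(\inner{\tilde g_k}{(U\tilde g+V\tilde h)_k}
+\inner{\tilde h_k}{(Z\tilde h)_k}\Bigr)\leq C_0+C(\Theta_m^2+D_m\Theta_m).
$$
By Parseval's identity, \eqref{eq:cert} and compactness of the circle, the sum is
at least $\kappa\Sigma_m$, where $\kappa>0$ depends on the same data as $C$. Thus
\begin{equation}\label{eq:master}
W_{m+1}+\kappa\Sigma_m\leq C_0+C(\Theta_m^2+D_m\Theta_m).
\end{equation}

\emph{Step 3: absorption of the errors.}
The definition of $v_k$ gives
\begin{equation}\label{eq:avg}
x_k=(1-\tau_k^{-1})x_{k-1}+\tau_k^{-1}v_k-\delta g_{k-1}.
\end{equation}
Therefore $\norm{x_k}\leq\norm{x_{k_0}}+\max_{k_0\leq i\leq k}\norm{v_i}
+C\Sigma_k^{1/2}$. Moreover,
$\tau_k(x_k-x_{k-1})=v_k-x_{k-1}-\delta\tau_kg_{k-1}$. Using \eqref{eq:cancel} for
the indices beyond $m+1$, we obtain
$$
D_m^2\leq C_0+C\Bigl(\max_{k_0\leq k\leq m+1}W_k+\Sigma_{m+R}\Bigr).
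$$
Since $\Theta_m^2\leq2\Sigma_{m+R}$ and both $D_m$ and $\Sigma_m$ are
nondecreasing, \eqref{eq:master} bounds the maximum by
$C_0+C(\Sigma_{m+R}+D_m\Sigma_{m+R}^{1/2})$. It follows that
\begin{equation}\label{eq:D}
D_m^2\leq C_0+C\Sigma_{m+R}.
\end{equation}
Young's inequality in \eqref{eq:master} now gives
$\kappa\Sigma_m\leq C_0+\frac\kappa4\Sigma_{m+R}+C\Theta_m^2$. Fix $k_0$ so that
this last constant satisfies $C/k_0\leq\kappa/4$. As
$\Sigma_{m+R}\leq\Sigma_m+B_m$, we arrive at
$$
\Sigma_m\leq C_0+CB_m\qquad(m\geq k_0).
$$
Suppose that $\Sigma_n>2C_0$. Then $\Sigma_{m-R}\leq\Sigma_m\leq2CB_m$ for all
$m\geq n$, so $\Sigma_{m+R}\geq(1+\frac1{2C})\Sigma_{m-R}$ and $\Sigma_m$ grows
geometrically. But Step~1 gives $\Sigma_m=O(m^3)$. Hence $\Sigma_n\leq2C_0$.

\emph{Step 4: conclusion.}
The sum $\Sigma_n$ only involves the original sequence, and $n$ is arbitrary. Thus
$\sum k^2\epsilon_k^2<+\infty$ for that sequence. Summing over $k/2\leq i\leq k$
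gives the bound $o(k^{-3})$. The right-hand side of \eqref{eq:two} is absolutely
summable, so $W_k$ converges. With \eqref{eq:small}, this gives
$f(x_k)=F_k+\frac12\norm{g_k}^2=O(k^{-2})$. The argument following \eqref{eq:avg}
shows that $x_k$ and $k(x_k-x_{k-1})$ are bounded.

The weak cluster points of $(x_k)$ are minimizers. Let $z,z'$ be two of them. The
energy converges when centered at either one, so $\inner{v_k}{z-z'}$ converges, by
subtraction. Since $\sum\tau_k^{-1}=+\infty$ and $\sum\norm{g_k}<+\infty$,
\eqref{eq:avg} shows that $\inner{x_k}{z-z'}$ converges. Hence $z=z'$.
\end{proof}

%=====================================================
\section{Positive dissipation and proof of the sufficient condition}\label{sec:pos}
%=====================================================
We first locate the minimum that defines the threshold.

\begin{proposition}\label{prop:curve}
The function $\delta_*$ is continuous, $\delta_*(2)=\sqrt2$, and
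$\delta_*(q)<q/\sqrt2$ for $q<2$. For $\frac32\leq q<2$, the minimum in
\eqref{eq:threshold} is attained at a unique $\hat\sigma<\frac13$, which depends
continuously on $q$, and
$$
\ell_1(\hat\sigma)\leq\delta_*(q)=\ell_2(\hat\sigma)\leq\ell_1(\hat\sigma)+2\sqrt c .
$$
Moreover, either $\delta_*(q)=\delta_Q(q)$, or
\begin{equation}\label{eq:caseB}
\delta_*(q)>\delta_Q(q),\qquad\hat\sigma>0,\qquad
\ell_1(\hat\sigma)=\ell_2(\hat\sigma),\qquad\ell_2'(\hat\sigma)<0 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\frac32\leq q<2$. Both $\ell_1$ and $\ell_2$ are strictly convex, so the
minimizer is unique and continuous in $q$. The function $\ell_1$ is increasing, and
$\ell_1(0)<\ell_2(0)<\ell_1(\frac13)$. Since
$$
\ell_2(\sigma)=\delta_Q+\Bigl(\sqrt{a(1-2\sigma)}-\sqrt{c(1-2a\sigma)/a}\Bigr)^2,
$$
$\ell_2$ has minimum $\delta_Q$, attained at
$\sigma_Q:=(a^2-c)/(a(3q-4))\in[0,\frac12)$.

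If $\ell_1(\sigma_Q)\leq\delta_Q$, then $\hat\sigma=\sigma_Q<\frac13$ and
$\delta_*=\delta_Q$. The upper bound follows from
$\delta_Q-2c=(3q-4)\sigma_Q\leq q\sigma_Q/(1-2\sigma_Q)$. This case includes
$q=\frac32$, where $\sigma_Q=0$, so the pieces of \eqref{eq:threshold} match.
Otherwise the two graphs cross in $(0,\min\{\sigma_Q,\frac13\})$, which gives
\eqref{eq:caseB}.

At $\sigma=1-1/\sqrt2$, both functions are smaller than $q/\sqrt2$ if $q<2$. If
$q=2$, both equal $\sqrt2$ there, and $\ell_2$ is decreasing. Finally
$\delta_Q\leq\frac12$ on $[\frac43,\frac32]$.
\end{proof}

Three families of certificates will be enough.

\begin{proposition}\label{prop:certs}
A certificate exists at the following points with $0<q<2$ and $\delta>0$:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $q\leq1$ and $\delta<q+\sqrt{4-2q}$; or $1<q\leq\frac32$ and
$\delta_*(q)<\delta<\frac32$;
\item $q\geq1$ and $\frac32\leq\delta\leq2$;
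\item $q\geq\frac32$ and
$\delta_*(q)<\delta<\min\{\ell_1(\hat\sigma)+4\sqrt c,\ q(1-\hat\sigma)\}$;
\item $(q,\delta)=\theta(2,\delta_0)$, where $\sqrt2\leq\delta_0\leq\frac32$ and
$\theta<1$ is close enough to $1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $t:=\re w$ for $|w|=1$.

(a) Take $\gamma=1$ and $\lambda=0$, so that $U=1$ and $V=a+(b+\nu\delta)w^{-1}$.
With $\nu=0$, condition \eqref{eq:cert} is $|b|<2\sqrt c-|a|$. For $q\leq1$ the
right-hand side is $q-1+\sqrt{4-2q}>1$, which proves the first claim. For
$1<q\leq\frac32$ it is at least $\frac12\geq a$, which covers $-a<b<\frac12$. If
$b\leq-a$, take $\nu=-(a+b)/\delta$. Then \eqref{eq:cert} becomes
$a^2(1-t)<2(c+\nu(c+at))$. This is affine in $t$ and clear at $t=1$. It holds at
$t=-1$ because
$$
c+\nu(c-a)-a^2=a(1-a)(\delta-\delta_Q)/\delta>0 .
$$

(b) Here $0\leq a<1$ and $\frac12\leq b\leq1$. Take $\nu=0$ and
$\gamma=\gamma_{-1}w^{-1}+\gamma_0+\gamma_1w$, and impose $V=0$, that is,
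$qK=a\gamma+bw^{-1}$. This corresponds to
$$
q\lambda=(b-\gamma_{-1})w^{-1}+(b-\gamma_1-2a\gamma_0+a\gamma_{-1})w
+a(\gamma_0-2\gamma_1)w^2+a\gamma_1w^3,
$$
and it gives $q\re U=\re(\gamma\chi)+b(1-b)(1-t)$, where
\begin{equation}\label{eq:chi}
\chi(w):=q-a(1-w)(1+bw)=1+a(1-b)w+abw^2 .
\end{equation}
For $b<1$ choose
$(\gamma_{-1},\gamma_0,\gamma_1)=(\frac{3-2b}4,\frac12,\frac{2b-1}4)$. The
coefficients of $q\lambda$ are
$$
\tfrac34(2b-1),\qquad\tfrac14(1-a)(2b+1),\qquad a(1-b),\qquad\tfrac14a(2b-1),
$$
all nonnegative. Expansion gives $q\re U=(1-a)Q_0+aQ_1$, with
\begin{align*}
Q_0&=\tfrac{1+t}2+b(1-b)(1-t)>0,\\
Q_1&=\tfrac{1+t}2\bigl[(1-b)(1+t)+2bt^2\bigr]
+(1-b)(1-t)\bigl[(1-b)(1+t)+b(1+2t+2t^2)\bigr]\geq0 .
\end{align*}
For $b=1$ choose $\gamma_{\pm1}=\frac14-\varepsilon$ and
$\gamma_0=\frac12+2\varepsilon$. For small $\varepsilon>0$ the coefficients of
$\lambda$ remain nonnegative. On the circle $\gamma$ is real and positive, and
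$q\re U=\gamma\cdot(1-a+2at^2)>0$.

(c) For $0\leq\sigma\leq\frac13$ put $\zeta:=\sigma/(1-\sigma)\leq\frac12$. Take
$\nu=0$, $\lambda=0$ and
\begin{equation}\label{eq:geo}
\gamma=\zeta w^{-1}+(1-\zeta)^2\sum_{j\geq0}\zeta^jw^j,\qquad
K=\frac{\zeta}{w(1-\zeta w)} .
\end{equation}
This series may be used in \eqref{eq:cert}. Indeed, subtracting
$\sum_{j>J}\gamma_j(w^j+jw^{-1}-j-1)$ gives a Laurent polynomial with nonnegative
coefficients and the same $\gamma(1)$ and $\gamma'(1)$. It changes $\gamma$ and $K$
by $O(\sum_{j>J}j^2\gamma_j)$ uniformly on the circle.

Direct calculation gives
\begin{equation}\label{eq:UV}
U=1-\delta w(1-w)K,\qquad V=a+bw^{-1}-NK=-\frac{2c\,\psi(w)}{w(1-\zeta w)},
\end{equation}
where $\psi(w):=\psi_0+\psi_1w$, $2c\psi_0:=\zeta-b$ and
$2c\psi_1:=(b+2a)\zeta-a$. Consequently
\begin{equation}\label{eq:affine}
|1-\zeta w|^2\Bigl(\re U-\frac{|V|^2}{4c}\Bigr)
=|1-\zeta w|^2-\delta\zeta(1+\zeta)(1-t)-c|\psi(w)|^2
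\end{equation}
is affine in $t$, and it suffices to test $w=\pm1$. We have $U(1)=1$ and
$V(1)=\delta-\ell_1(\sigma)-2\sqrt c$. Next, $U(-1)=1-2\delta\sigma$ and
$V(-1)=-T$, where
$$
T:=\delta-q+(3q-4)\sigma=\delta-q(1-\sigma)-4c\sigma .
$$
Finally,
\begin{equation}\label{eq:T}
T^2-4c(1-2\delta\sigma)=\bigl(\delta-q(1-\sigma)\bigr)^2-4c(1-2\sigma)(1-2a\sigma).
\end{equation}
Thus \eqref{eq:cert} holds if $\ell_1(\sigma)<\delta<\ell_1(\sigma)+4\sqrt c$ and
$\ell_2(\sigma)<\delta<q(1-\sigma)$. Take $\sigma=\hat\sigma$.

(d) Take $\nu=0$, the series $\gamma$ with $\zeta=\sqrt2-1$ (so
$\sigma=1-1/\sqrt2$), and $\lambda=\mu(w+w^{-1})$ with $\mu=(\delta_0-\sqrt2)/2$.
This adds $\mu w^{-1}$ to $K$. At $(2,\delta_0)$, the identity $\zeta^2+2\zeta=1$
gives $V=0$. Since $\re\frac{1-w}{1-\zeta w}\leq\frac2{1+\zeta}$, we also have
$$
\re U\geq1-2\delta_0\sigma+\mu(1-b)(1-t)\geq1-3\sigma>0 .
$$
At $\theta(2,\delta_0)$ the same choice gives $Z=1-\theta$ and $V=O(1-\theta)$,
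while $\re U$ stays bounded away from zero. So \eqref{eq:cert} holds for $\theta$
close to $1$.
\end{proof}

The remaining parameters are reached along rays through the origin.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
By Proposition~\ref{prop:transfer} and parts (a) and (b), only the open set
$$
\mathcal O:=\{(q,\delta):\ 3/2<q<2,\ \delta_*(q)<\delta<3/2\}
$$
remains. From $(q,\delta)\in\mathcal O$, follow the ray $\theta(q,\delta)$,
$\theta\geq1$, to its first point $(q',\delta')$ outside $\mathcal O$. If $q'=2$,
then $\sqrt2\leq\delta'\leq\frac32$, and (d) applies just before this point. If
$q'<2$ and $\delta'=\frac32$, then (b) applies at this point. Otherwise $q'<2$ and
$\delta'=\delta_*(q')$. The upper bound in (c) is continuous and strictly larger
than $\delta_*$, by Proposition~\ref{prop:curve}, so (c) applies just before
$(q',\delta')$. In each case Proposition~\ref{prop:transfer} concludes.
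\end{proof}

%=====================================================
\section{Divergence below the threshold}\label{sec:div}
%=====================================================
\subsection{Quadratic objectives}

The modal recurrence studied in \cite{Adly} gives two obstructions when $q>1$.

\begin{proposition}\label{prop:quad}
Let $q>1$. If $\delta<\delta_Q(q)$ or $ab>1$, then \eqref{eq:div} holds for a
quadratic function on $\R$ and suitable initial points.
\end{proposition}

\begin{proof}
For $f(x)=x^2/2$, the recurrence is
$$
x_{k+1}=-a\Bigl[\Bigl(1-b-\frac\alpha k\Bigr)x_k
+\Bigl(b+\frac{\alpha-\delta}k\Bigr)x_{k-1}\Bigr].
$$
A slight decrease of the curvature rescales $(q,\delta)$ and preserves the
hypothesis. We may therefore assume that the last coefficient never vanishes, so
that every step is invertible. The determinants of the steps tend to $ab$. If
$ab>1$, their product grows geometrically, and \eqref{eq:div} holds for one of two
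independent solutions.

If $\delta<\delta_Q$, the limiting polynomial $z^2+a(1-b)z+ab$ equals $q>0$ at $1$
and $2a(\delta-\delta_Q)<0$ at $-1$. It has a root $z_1<-1$ and a root in
$(-1,1)$. Then $z_1$ is an attracting fixed point of the limiting recurrence for
$x_k/x_{k-1}$, and a small interval around $z_1$ is invariant for all large $k$.
Start in this interval at a large index and solve backwards.
\end{proof}

\subsection{Collisions that increase the speed}

The non-quadratic example consists of infinitely many grazing collisions. Each one
deflects the trajectory into new directions and multiplies its speed by a factor
larger than one. We first describe a single collision to leading order.

A \emph{site} is a pair $i=(\iota,t)\in\{x,y\}\times\mathbb Z$, with time $t_i:=t$.
A \emph{pattern} consists of finitely supported families $u_i\in E$,
$\varphi_i\geq0$ and $P_i\in\R$, where $E$ is a Euclidean space. Put
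$g_t:=u_{(x,t)}$ and $h_t:=u_{(y,t)}$. Let $(x_t)$ be the solution of
\eqref{eq:rec} with $\rho=0$ that vanishes at $-\infty$. Its final velocity is
$p:=-q\sum_th_t$. Define $z_{(x,t)}:=\xi_t$ and $z_{(y,t)}:=\eta_t$ by
\eqref{eq:xieta}. The \emph{slacks} and the \emph{gain} are
$$
S_{ii'}:=\varphi_{i'}-\varphi_i-\inner{u_i}{z_{i'}-z_i}-P_i(t_{i'}-t_i),\qquad
\Gamma:=\norm p^2-2q\sum_tP_{(y,t)} .
$$
A site $i$ is \emph{idle} if $u_i$, $\varphi_i$ and $P_i$ vanish. It is
\emph{strict} if $S_{ii'}\geq\varepsilon(1+|t_{i'}-t_i|)$ for some $\varepsilon>0$
and all $i'\neq i$. A pattern is \emph{admissible} if every site is idle or strict.
All its slacks are then nonnegative.

One admissible pattern with positive gain produces a counterexample.

\begin{proposition}\label{prop:glue}
If there is an admissible pattern with $\Gamma>0$ and $g\not\equiv0$, then the
conclusion of Theorem~\ref{thm:main}\textup{(ii)} holds.
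\end{proposition}

\begin{proof}
\emph{One block.} After a translation, the non-idle sites have times in
$[1,\bar t-2]$ for some integer $\bar t$. In $\R\times E$, start at $x_0=0$ with
velocity $x_0-x_{-1}=\mathbf p:=(1,0)$. Run \eqref{eq:rec} with $\rho=0$ up to time
$\bar t$, using the prescribed gradients
$\tilde u_i:=(\varepsilon^2P_i,\varepsilon u_i)$. The reduced points are
$\tilde z_i=(t_i+O(\varepsilon^2),\varepsilon z_i)$. Let $X'$ be the final point.
The final velocity is
$$
\mathbf p'=\Bigl(1-q\varepsilon^2\sum_tP_{(y,t)},\ \varepsilon p\Bigr),\qquad
\norm{\mathbf p'}^2=1+\varepsilon^2\Gamma+O(\varepsilon^4).
$$
For non-idle $i$, let $A_i(z):=\varepsilon^2\varphi_i+\inner{\tilde u_i}{z-\tilde z_i}$.
Then $\varepsilon^2\varphi_{i'}-A_i(\tilde z_{i'})=\varepsilon^2S_{ii'}+O(\varepsilon^4)$.
Strictness, with $t_{i'}\to\mp\infty$, gives $P_i>0>P_i+\inner{u_i}p$. We can
therefore fix $\varepsilon>0$ and $\varrho>1$ such that, for all non-idle $i$ and
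all $i'$ with $0\leq t_{i'}\leq\bar t$,
\begin{gather}
A_i(\tilde z_{i'})<\varepsilon^2\varphi_{i'}\quad(i'\neq i),\qquad
\inner{\tilde u_i}{\mathbf p}>0>\inner{\tilde u_i}{\mathbf p'},\qquad
\norm{\mathbf p'}>\varrho,\label{eq:block1}\\
\inner{\tilde z_{i'}}{\mathbf p}>0\quad(t_{i'}>0),\qquad
\inner{\tilde z_{i'}-X'}{\mathbf p'}<0\quad(t_{i'}<\bar t),\qquad
\inner{\mathbf p}{\mathbf p'}>0.\label{eq:block2}
\end{gather}
The reduced points at times $0$ and $\bar t$ are $0$ and $X'$, so each $A_i$ is
negative at both. These finitely many strict inequalities persist when the same
gradients are used in the true recurrence \eqref{eq:rec}, started at any
sufficiently large index.

\emph{The initial phase.} On $\R$, prescribe $g_k=h_k=-1$ for $k\leq n$, and
$g_k=h_k=0$ for $k=n+1,n+2$. With a suitable choice of $x_1-x_0$, \eqref{eq:rec}
gives
$$
x_k-x_{k-1}=\frac{qk}{\alpha+1}+\frac\delta\alpha\qquad(1\leq k\leq n).
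$$
For large $n$ the next two increments exceed $1$. The function
$A_{\rm in}(z):=x_n+1-z$ is nonnegative at the reduced points with $k\leq n$, and
negative at $x_{n+1}$ and $x_{n+2}$. Set $X_0:=x_{n+2}$ and
$\mathbf p_0:=x_{n+2}-x_{n+1}>0$.

\emph{Concatenation.} Let $\Hc:=\R\oplus E_0\oplus E_1\oplus\cdots$, where the
$E_m$ are copies of $E$, and let $\Hc_m:=\R\oplus E_0\oplus\dots\oplus E_{m-1}$.
Given $X_m,\mathbf p_m\in\Hc_m$, take the block that starts at index
$n+2+m\bar t$ and transport it by the similarity
$$
(r,e)\mapsto X_m+r\mathbf p_m+\norm{\mathbf p_m}e,\qquad e\in E_m .
$$
Gradients are transported by the linear part, and values are multiplied by
$\norm{\mathbf p_m}^2$. The block ends at a point $X_{m+1}$ with velocity
$\mathbf p_{m+1}$. The resulting sequence satisfies \eqref{eq:rec}.

Induction with \eqref{eq:block2} gives two facts. Every reduced point $z$ preceding
block $m$ lies in $\Hc_m$ and satisfies $\inner{z-X_m}{\mathbf p_m}\leq0$. Every
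reduced point of a block $m'\geq m$ has its projection on $\Hc_m$ in
$X_m+\R_+\mathbf p_m$. Now let $A$ be an affine function of block $m$. Its slope
lies in $\R\mathbf p_m\oplus E_m$. By \eqref{eq:block1}, $A\leq A(X_m)<0$ at all
earlier reduced points, and $A\leq A(X_{m+1})<0$ at all later ones. Likewise
$A_{\rm in}$, viewed as a function of the first coordinate, is negative on all
blocks.

Let $\phi$ be the supremum of $0$, $A_{\rm in}$ and all these affine functions. At
each reduced point, the supremum is attained by a function whose slope is the
prescribed gradient, and $\phi(X_0)=0$. By \eqref{eq:moreau}, our sequence is
generated by IGAHD for the Moreau envelope $f$ of $\phi$. Finally
$f(x_k)-f^\star\geq\frac12\norm{g_k}^2$, and block $m$ contains an index at which
$\norm{g_k}$ is a fixed positive multiple of
$\norm{\mathbf p_m}\geq\varrho^m\norm{\mathbf p_0}$.
\end{proof}

Patterns can be added, by taking the orthogonal sum of the vectors $u_i$ and adding
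the numbers $\varphi_i$ and $P_i$. Slacks and gains then add. Replacing
$(u,\varphi,P)$ by $(Mu,M^2\varphi,M^2P)$ multiplies them by $M^2$. The next result
therefore allows finitely many sites to be made strict at a finite cost in gain.

\begin{proposition}\label{prop:repair}
Let $q>1$. For each site $i$, there is an admissible pattern with $u_i\neq0$. If
$q>2$, there is an admissible pattern with $\Gamma>0$ and $g\not\equiv0$.
\end{proposition}

\begin{proof}
For $i=(y,0)$, take $h_0=1$, $P_i=P\in(1,q)$, and all other data zero. Then
$\eta_0=-1$, and every other reduced point at time $t$ is $-q\max\{t+1,0\}$. The
slacks from $i$ are $P|t|-1$ for $t<0$ and $(q-P)t+q-1$ for $t\geq0$. The pattern is
admissible, with gain $q(q-2P)$.

For $i=(x,0)$, let $g$ be the unit impulse at $0$. Put $d_t:=1-t$ for $t<0$ and
$d_t:=2qt$ for $t\geq0$. Define the finitely supported sequence $h$ by
$qh=M(1-w)^2d-(1-w)(1+bw)g$. Take $P_i=M$, and let the other scalars vanish. By
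\eqref{eq:rec2} and \eqref{eq:chi}, $\xi_t=M(1-t-d_t)$ and $q\eta=N\xi+\chi g$. The
slacks from $i$ to $(x,t)$ and $(y,t)$ are therefore $Md_t$ and
$(MNd-\chi g)_t/q$. Now $(Nd)_t$ equals $d_t+a(1-t)$ for $t\leq0$, equals $2$ for
$t=1$, and equals $2q^2t$ for $t\geq2$. So $i$ is strict for large $M$. Adding
large multiples of translates of the first pattern makes the other non-idle sites
strict.

If $q>2$, take the first pattern with $P<q/2$ and add a small multiple of the
second.
\end{proof}

It is thus enough to check the slacks on average. For real sequences $g,h$ and
numbers $\varphi_x,\varphi_y,P_x,P_y$, define
$$
\bar S^{\iota\iota'}_j:=\varphi_{\iota'}-\varphi_\iota
+\sum_tu_{(\iota,t)}\bigl(z_{(\iota,t)}-z_{(\iota',t+j)}\bigr)-P_\iota j .
$$

\begin{corollary}\label{cor:avg}
Let $q>1$, let $g\not\equiv0$ and $h$ be finitely supported, and let
$\varphi_x,\varphi_y\geq0$. Suppose that $p^2>2qP_y$ and that, for some
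$\varepsilon>0$, $\bar S^{\iota\iota'}_j\geq\varepsilon(1+|j|)$ whenever
$(\iota',j)\neq(\iota,0)$. Then the conclusion of
Theorem~\ref{thm:main}\textup{(ii)} holds.
\end{corollary}

\begin{proof}
Take the orthogonal sum of the translates of $(g,h)$ by $1,\dots,n$. Give the site
$(\iota,t)$ the numbers $\varphi_\iota,P_\iota$ if $1\leq t\leq n$, and zero
otherwise. The gain is $n(p^2-2qP_y)$. Let $D$ be large, independently of $n$. If
$D\leq t_i\leq n-D$, then $S_{ii'}$ equals the averaged slack when
$t_{i'}\in[1,n]$. Otherwise it is smaller by at most $\max\{\varphi_x,\varphi_y\}$,
and $|t_{i'}-t_i|\geq D$. These sites are therefore strict. Sites with
$t_i\notin[-D,n+D]$ are idle.

The number of remaining sites is bounded, and only boundedly many translates are
nonzero at each. They satisfy $S_{ii'}\geq-C(1+|t_{i'}-t_i|)$ with $C$ independent
of $n$. Proposition~\ref{prop:repair} makes them strict at a cost independent of
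$n$. For large $n$ the gain stays positive, and Proposition~\ref{prop:glue}
applies.
\end{proof}

\subsection{An extremal collision}

On the non-spectral part of the threshold, the dissipation associated with
\eqref{eq:geo} is degenerate at every frequency. We use one of its null sequences.

\begin{proposition}\label{prop:extremal}
Let $\frac32<q<2$ satisfy \eqref{eq:caseB}, and let $\delta=\delta_*(q)$. Then the
conclusion of Theorem~\ref{thm:main}\textup{(ii)} holds at
$(\theta q,\theta\delta)$ for every $\theta>1$.
\end{proposition}

\begin{proof}
We use \eqref{eq:geo}--\eqref{eq:T} with $\sigma=\hat\sigma$. Thus
$0<\zeta<\frac12$ and $\frac12<\delta<q(1-\sigma)=q/(1+\zeta)$.

\emph{Step 1: a factorization.} Since $\delta=\ell_1(\sigma)=\ell_2(\sigma)$, the
affine function \eqref{eq:affine} vanishes at $t=\pm1$, hence identically. So, for
all $w\neq0$,
\begin{equation}\label{eq:star}
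c\,\psi(w)\psi(1/w)=(1-\zeta w)(1-\zeta/w)+\tfrac12\delta\zeta(1+\zeta)(1-w)^2/w .
\end{equation}
From $V(1)<0$ and $T<0$ we get $\psi(\pm1)>0$, that is, $\psi_0>|\psi_1|$. The
coefficient of $w$ in \eqref{eq:star} is negative, so $\psi_1<0$. Taking $w=\zeta$
shows that $\psi(1/\zeta)>0$. Hence $r_0:=-\psi_1/\psi_0\in(0,\zeta)$. Consider the
cubic
$$
\Pi(w):=N(w)(\psi_0w+\psi_1)+\delta(1-w)(w-\zeta).
$$
The identity $\zeta N(1/\zeta)=2c\,\psi(1/\zeta)$ and \eqref{eq:star} at $w=\zeta$
give $\Pi(1/\zeta)=0$. Also $\Pi(0)<-\delta\zeta$ and $\Pi(r_0)<0<\Pi(\zeta)$. By
\eqref{eq:T}, $T^2=4c(1-2\delta\sigma)$ along the curve $\delta=\ell_2(\sigma)$.
Differentiating in $\sigma$ gives
$$
(3q-4)T+4c\delta=\bigl(q(1-\sigma)-\delta\bigr)\ell_2'(\sigma)<0 .
$$
Hence $\Pi(-1)=-\frac{1+\zeta}{2c}\bigl((3q-4)T+4c\delta\bigr)>0$. It follows that
$$
\Pi(w)=\Lambda(1-\zeta w)(w-r_1)(w-r_2),\qquad\Lambda:=\frac{a\psi_0}\zeta>0,\qquad
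-1<r_2<0<r_0<r_1<\zeta .
$$

\emph{Step 2: the sequences.} Let $e_t:=(r_1^{1-t}-r_2^{1-t})/(r_1-r_2)$ for
$t\leq1$ and $e_t:=0$ for $t\geq1$. Put
$$
g_t:=e_t-\zeta e_{t+1},\qquad h_t:=\psi_0e_{t-1}+\psi_1e_t .
$$
These sequences vanish for $t>0$ and $t>1$, respectively. They decay geometrically
at $-\infty$, so $\xi,\eta,p$ and the averaged slacks are still defined. By
\eqref{eq:rec2}, $(1-w)^2\eta=-\Pi e$, and $(w-r_1)(w-r_2)e$ is the unit impulse at
$t=2$. With $\omega_t:=\zeta+(1-\zeta)(t-1)$ and $\xi=\eta-g-ah$, we obtain
$$
\eta_t=0\ \ (t\leq1),\qquad\eta_t=-\Lambda\omega_t\ \ (t\geq2),\qquad
\xi_t=-\Lambda\omega_t\ \ (t\geq1),\qquad p=-\Lambda(1-\zeta).
$$
With sums over $i\in\{1,2\}$, we can write
$$
g_t=\sum_i\sg_ir_i^{-t},\quad \xi_t=\sum_i\sx_ir_i^{-t}\quad(t\leq0),\qquad
h_t=\sum_i\sh_ir_i^{1-t}\quad(t\leq1),
$$
where
$$
\sg_1=\frac{r_1-\zeta}{r_1-r_2}<0,\qquad\sg_2=1-\sg_1,\qquad
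\sh_i=\frac{\psi_0|r_i-r_0|}{r_1-r_2}>0,\qquad\sx_i=-\sg_i-ar_i\sh_i .
$$
In particular $\sx_1\leq|\sg_1|$. The equation $\Pi(r_i)=0$ says that
$N(r_i)\sh_i+\delta(1-r_i)\sg_i=0$, so
$\sx_i=\chi(r_i)\sh_i/(\delta(1-r_i))$. The polynomial $\chi$ is positive on
$[-1,1]$. Indeed, if $0\leq b\leq1$, then $\chi\geq1-a$ there. If $b<0$, it is
concave, with $\chi(1)=q$ and $\chi(-1)=2a(\delta-\delta_Q)>0$. Hence $\sx_i>0$.
We also record that
$$
\mathcal G(r):=\sum_{t\leq0}g_tr^{-t}=\frac{1-\zeta r}{(1-r_1r)(1-r_2r)}>0
\qquad(-1\leq r\leq1).
$$
Choose $\varphi_y:=0$, $P_x:=0$ and
$$
\varphi_x:=\sum_tg_t\xi_t=\sum_i\sx_i\mathcal G(r_i)>0,\qquad
P_y:=\frac{p^2}{2q}=\frac{\Lambda(1-\zeta)}2\sum_i\frac{\sh_i}{1-r_i}.
$$
Steps~3 and~4 show that all averaged slacks are nonnegative. Note that
$g_t\eta_t=h_t\eta_t=0$ for all $t$.

\emph{Step 3: slacks from $x$.} We use an elementary fact. Suppose that a power
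series has coefficients with $k_0\geq\vartheta\geq0$ and
$k_l-k_{l-1}\geq\vartheta$ for all $l\geq1$. Then its quotient by
$(1-r_1z)(1-r_2z)$ has coefficients at least $\vartheta$. Indeed, division by
$1-r_2z$ produces alternating sums whose terms decrease in modulus, and division by
$1-r_1z$ then adds nonnegative terms.

We have $\bar S^{xy}_j=-\sum_tg_t\eta_{t+j}$, which vanishes for $j\leq1$. For
$j\geq2$, it is $\Lambda$ times the coefficient of $z^{j-2}$ in
$\mathcal G(z)(1-\zeta z)/(1-z)^2$. The series $(1-\zeta z)^2/(1-z)^2$ starts at
$1$ and has increments $1-2\zeta,(1-\zeta)^2,(1-\zeta)^2,\dots$ So
$\bar S^{xy}_j\geq0$.

For $j\leq0$, $\bar S^{xx}_j=\sum_i\sx_i(1-r_i^{|j|})\mathcal G(r_i)\geq0$. For
$j\geq1$,
$$
\bar S^{xx}_j=\Lambda\sum_{t\geq1}\omega_tg_{t-j}
+\sum_{i,l}\sg_i\sx_l\frac{1-r_i^j}{1-r_ir_l}.
$$
The first sum is the coefficient of $z^{j-1}$ in
$\mathcal G(z)(\zeta+(1-2\zeta)z)/(1-z)^2$. The series
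$(1-\zeta z)(\zeta+(1-2\zeta)z)/(1-z)^2$ starts at $\zeta$ and has increments
$1-\zeta-\zeta^2,(1-\zeta)^2,(1-\zeta)^2,\dots$, all at least
$\frac14\geq\frac\zeta2$. So the first term is at least $\Lambda\zeta/2$. In the
double sum, the two terms with $l=2$ add up to at least $\sx_2(\sg_1+\sg_2)>0$, and
the term $(i,l)=(2,1)$ is positive. The last term is at least
$$
-\frac{\sg_1^2}{1-r_1^2}\geq-\frac{\zeta^2}{(r_1-r_2)^2}
\geq-\frac{\zeta^2}{4r_1|r_2|}\geq-\frac{\Lambda\zeta}2 .
$$
Here we used $\zeta-r_1\leq\zeta(1-r_1)$ and
$\Lambda r_1|r_2|=-\Pi(0)\geq\delta\zeta\geq\zeta/2$. Thus $\bar S^{xx}_j\geq0$.

\emph{Step 4: slacks from $y$.} For $j\leq0$, $\bar S^{yy}_j=P_y|j|$. For $j\geq1$,
$$
\bar S^{yy}_j=\Lambda\sum_i\frac{\sh_i}{1-r_i}
\Bigl[\zeta(1-r_i^j)+(1-\zeta)\Bigl(\frac j2-\sum_{l=1}^jr_i^l\Bigr)\Bigr]\geq0,
$$
because $-1<r_i<\frac12$.

Next we show that $\bar S^{yx}_{-1}=0$. We have
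$\eta_t-\xi_{t-1}=-q\sum_{l\leq t}h_l+ah_t-bg_{t-1}$ and
$q\sum_th_t\sum_{l\leq t}h_l=P_y+\frac q2\sum_th_t^2$. Therefore
$$
-\bar S^{yx}_{-1}=\sum_t\bigl(g_t^2+ag_th_t+bg_th_{t+1}+ch_t^2\bigr)
=\sum_t\bigl(g_t(Ug+Vh)_t+ch_t^2\bigr).
$$
For the second equality, \eqref{eq:UV} gives
$Ug+Vh=g+ah+bw^{-1}h+K(1-w)^2\eta$, and the last sequence vanishes for $t\leq0$.
By construction, the Fourier transforms satisfy $\hat h=-\overline V\hat g/(2c)$.
Since $|V|^2=4c\re U$, Parseval's identity shows that the sum is zero.

Put $J:=j+1$ and subtract $\bar S^{yx}_{-1}=0$. For $J\leq0$,
$$
\bar S^{yx}_j=\sum_{i,l}\sh_i\sx_l\frac{1-r_l^{|J|}}{1-r_ir_l}+P_y|J|\geq0 .
$$
For $J=1$, the relation $g_t+ah_t=-\xi_t$ for $t\leq1$ gives
$a\bar S^{yx}_0=q\varphi_x+\sum_{t\leq1}\xi_t^2>0$. For $J\geq2$,
$$
\bar S^{yx}_j=\sum_{i,l}\sh_i\sx_l\frac{1-r_i^J}{1-r_ir_l}
+\Lambda\sum_i\frac{\sh_i}{1-r_i}
\Bigl[\frac{(1-\zeta)J}2+(1-r_i^J)\Bigl(\zeta-\frac{1-\zeta}{1-r_i}\Bigr)\Bigr].
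$$
The second term in the bracket is at least $-(1-\zeta)$. For $i=1$ this follows from
$0<r_1<\zeta$, and for $i=2$ from $0\leq1-r_2^J\leq1-r_2$. So
$\bar S^{yx}_j\geq0$.

\emph{Step 5: strict inequalities.} As $j\to+\infty$,
$\bar S^{x\iota'}_j/j\to|p|\mathcal G(1)>0$. As $j\to\pm\infty$,
$\bar S^{y\iota'}_j/|j|\to P_y>0$. Now replace $(q,\delta)$ by
$(\theta q,\theta\delta)$ and keep $g,h$. Each $z_i$ becomes
$\theta z_i+(\theta-1)u_i$. Replace $P_\iota$ by $\theta P_\iota$ and
$\varphi_\iota$ by $\theta\varphi_\iota+\frac{\theta-1}2\sum_tu_{(\iota,t)}^2$. The
equality $p^2=2qP_y$ is preserved, and the slacks become
$$
\theta\bar S^{\iota\iota'}_j
+\frac{\theta-1}2\sum_t\bigl(u_{(\iota,t)}-u_{(\iota',t+j)}\bigr)^2 .
$$
The sequences $g,h$ are nonzero and square summable. They are not translates of
each other, because $\sg_1<0<\sh_1$. So the last sum is bounded below by a positive
constant for $(\iota',j)\neq(\iota,0)$.

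Increase $P_x$ and decrease $P_y$ slightly. Then $p^2>2qP_y$ at the new parameters,
and all these slacks are at least $\varepsilon(1+|j|)$ for some $\varepsilon>0$.
Finally, set $g_t=h_t=0$ for $t<-n$. By geometric decay, this changes $p$ by $o(1)$
and each slack by $o(1)(1+|j|)$, uniformly in $j$, as $n\to\infty$.
Corollary~\ref{cor:avg} applies.
\end{proof}

The two kinds of counterexample together cover the whole region below the threshold.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
For $q>2$, use Propositions~\ref{prop:repair} and~\ref{prop:glue}. Let $q\leq2$ and
$0<\delta<\delta_*(q)$, so that $q>\frac43$. If $\delta<\delta_Q(q)$, use
Proposition~\ref{prop:quad}. Otherwise, continuity gives $q'\in(\frac43,q)$ with
$\delta_*(q')/q'=\delta/q$. The function $\delta_Q(q)/q$ is strictly increasing on
$[\frac43,2]$, its derivative being $(3q-2)(2-q)/(2q^2(q-1)^2)$. Hence
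$\delta_*(q')>\delta_Q(q')$. So $q'>\frac32$ satisfies \eqref{eq:caseB}, and
Proposition~\ref{prop:extremal} applies with $\theta=q/q'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Both sufficient conditions follow from Theorem~\ref{thm:main}(i) and
$\delta_*(q)<q/\sqrt2$. If $\delta<\sqrt2$, then $\delta<\delta_*(q)$ for $q$ close
to $2$. If $\delta>2$, then $ab>1$ for $q$ close to $2$. In both cases
\eqref{eq:div} occurs.
\end{proof}

%=====================================================
\section{Comparison with the earlier parameter regions}\label{sec:comp}
%=====================================================
For $0<q\leq1$,
$$
\bigl(q-1+\sqrt{4-2q}\bigr)^2-\bigl(1+q(1-q)\bigr)
=\tfrac12\bigl(\sqrt{4-2q}-2(1-q)\bigr)^2>0 .
$$
Thus \eqref{eq:cond} is strictly weaker than \eqref{eq:adly} at every step size
allowed by \eqref{eq:adly}. Table~\ref{tab} lists the regions.

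\begin{table}[htbp]
\centering
\caption{Regions of acceleration in the variables $q=sL$ and
$\delta=\beta L\sqrt s>0$.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Result&Step size&Damping\\
\midrule
\cite[Theorem~6]{AFCR}&$q\leq1$&$\delta<2q$\\
\cite[Theorem~2.1]{Adly}&$q\leq1$&$\delta<1+\sqrt{1+q(1-q)}$\\
Theorem~\ref{thm:main}, short steps&$q\leq1$&$\delta<q+\sqrt{4-2q}$\\
Theorem~\ref{thm:main}, all steps&$q<2$ (sharp)
&$\delta_*(q)<\delta\leq2$ (sharp lower bound)\\
\bottomrule
\end{tabular}
\end{table}

For $\frac43<q<2$ and $0<\delta\leq2$, the limiting modal polynomial
$z^2+a(1-b)z+ab$ has both roots in the open unit disk exactly when
$\delta>\delta_Q(q)$. Since $\delta_Q(2)=1<\sqrt2=\delta_*(2)$, this test is not
sufficient for long steps. Adly asks, for $q\leq1$, whether another Lyapunov function
could recover the spectral region. For $q$ close to $2$, Theorem~\ref{thm:main}(ii)
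answers the corresponding question in the negative. As an illustration, numerical
evaluation of \eqref{eq:threshold} indicates that the two thresholds separate near
$q=1.58$, and gives $\delta_*(1.82)\approx1.00$ against
$\delta_Q(1.82)\approx0.89$. No proof uses these values.

%=====================================================
\section{Limiting cases and scope}\label{sec:scope}
%=====================================================
\paragraph{The threshold itself.}
We do not decide the case $\delta=\delta_*(q)>0$, nor the segment $q=2$,
$\sqrt2\leq\delta\leq2$. Both the certificates and the collisions require strict
inequalities.

\paragraph{Large damping.}
Apart from these boundary points, the classification is complete for
$0<\delta\leq2$ and for $q>2$. For $\delta>2$ and $q\leq2$ it is partial: we only
prove the second alternative of \eqref{eq:cond} and the obstruction $ab>1$.

\paragraph{Monotonicity.}
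Under \eqref{eq:adly}, the energy of \cite{AFCR} is eventually nonincreasing
\cite{Adly}. Under \eqref{eq:cond}, it differs from $W_k$ by
$O(k^2\epsilon_k^2)$ and therefore converges. We do not claim that it is monotone.

\paragraph{Dimension.}
The non-quadratic counterexample uses infinitely many directions. Any finite part of
its trajectory is realized in finite dimension, so dimension-free bounds fail too.
The threshold in a fixed dimension may be lower.

%=====================================================
\section{Conclusion}
%=====================================================
Hessian-driven damping allows IGAHD to keep its accelerated rate, its gradient
estimates and the convergence of its iterates for all step sizes below $2/L$. For
$0<\beta L\sqrt s\leq2$ and $s<2/L$, these properties hold above the curve
$\beta L\sqrt s=\delta_*(sL)$, and they fail below it. The behavior on this curve
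remains to be determined, as does the largest admissible damping for steps between
$4/(3L)$ and $2/L$.

\end{document}
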